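# How Well Can a Scenario-Based Gradient Penalty Measure Risk? Sharp Bounds for Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scenario-based regularization replaces the risk term of a stochastic program by a norm of the loss gradients at selected scenarios. We determine how faithful this replacement can be for losses that are convex in the uncertainty. The scenarios, their weights and the norm used at each scenario may depend on the distribution, but not on the loss. For every log-concave distribution on $\mathbb R^d$, we construct a penalty that lies between the standard deviation and $C\sqrt d$ times the standard deviation of every convex loss. This order is optimal for the uniform distribution on a ball, and no log-concave distribution admits a factor below $c\,d^{1/4}$. For Gaussian data and the centered $L^q$ norm of the loss, the optimal factor is of order $(1+d/q)^{1/4}$. For multivariate Student data with $\nu>q$ degrees of freedom and fixed $q$, it is of order $\min\{d,\nu\}^{1/4}$, so it stays bounded as the dimension grows. The last two results include the Conditional Value-at-Risk premium at a fixed level. The penalties average over a distribution of scenarios. For the standard deviation, finitely many scenarios suffice when the losses span a finite-dimensional space.

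## 1 Introduction

Many decisions under uncertainty are modeled by a mean–risk problem
$$\min_{x\in\mathcal X}\ \mathbb E[F(x,\xi)]+\varepsilon\,\mathrm{Risk}(F(x,\xi)),\tag{1}$$
where $\xi\in\mathbb R^d$ has distribution $\mathbb P$. Common risk terms are the standard deviation and the tail premium $\mathrm{CVaR}_\alpha-\mathbb E$, where $\mathrm{CVaR}_\alpha$ averages the worst fraction $\alpha$ of outcomes.

Wasserstein distributionally robust optimization (WDRO) penalizes a different quantity. To first order in the radius, a ball of order $p$ adds the $L^q$ norm of $\nabla_\xi F$ to the objective, where $1/p+1/q=1$ (Bartl et al., 2021; Gao et al., 2024). Fonseca and Junca (2025) turned this expansion into a modeling tool. Their scenario-based regularized sample average approximation (SBR-SAA) uses the penalty
$$\Big(\sum_{j=1}^m r_j\,\|\nabla_\xi F(x,\zeta_j)\|_*^q\Big)^{1/q},\qquad q\in\{1,2\},\tag{2}$$
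with scenarios $\zeta_j$ and weights $r_j$ chosen by the user. One of their aims is to control extreme losses without a CVaR term. Their experiments support this aim, while their theorems concern the expected cost.

This leaves a basic question. Can the scenarios be chosen so that the penalty measures risk, neither missing it nor charging for risk that is absent? The obvious choices fail.

**Example 1.1 (Two false alarms).** Let $\xi$ be a standard normal variable, and draw the scenarios from $\mathbb P$. For the loss $(\xi-t)_+$, the ratio of the quadratic penalty to the standard deviation tends to infinity with $t$.

Next, let $\xi$ be uniform on $[-1,1]^d$. The losses $\xi_1$ and $\|\xi\|_\infty$ both have gradients of Euclidean length one almost everywhere. Their standard deviations are of order $1$ and $1/d$. Reweighting the scenarios cannot separate them. ⋄

The first failure calls for a suitable scenario distribution, and the second for a norm that varies with the scenario. We allow both. We then seek the smallest *distortion*: the least $D$ for which one penalty lies between the risk and $D$ times the risk of every convex loss.

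### Contributions

1. **Equivalence for every log-concave distribution.** For the standard deviation and each higher centered moment, distortion $O(\sqrt d)$ is always attainable. No smoothness, Lipschitz bound or additive error is needed.
2. **Tail risk and the Wasserstein order.** For Gaussian data, a penalty with a single norm attains distortion $O((1+d/q)^{1/4})$ for every $q\ge1$. For a class of elliptical distributions, the distortion is governed by the spread of the logarithmic radius. With Student data of fixed tail index, linear aggregation measures the tail premium up to a factor independent of $d$.
3. **Matching lower bounds.** These orders cannot be improved by any choice of scenarios, weights and norms. For every log-concave distribution, each such penalty misranks two losses whose risks differ by a factor of order $d^{1/4}$. The same holds for WDRO of every order and radius.

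Section 2 reviews related work and the results we use. Section 3 contains the main theorems, and Section 4 their consequences for decisions. Three proofs are deferred to the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $|v|_A^2=\langle Av,v\rangle$, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. We usually suppress $x$ and set
$$\sigma_q(F)=\|F(\xi)-\mathbb EF(\xi)\|_q,\qquad 1\le q<\infty.$$
A *loss* is a convex function $F:\mathbb R^d\to\mathbb R$ with $\mathbb E|F(\xi)|^q<\infty$. The distribution $\mathbb P$ always has a density. It is *isotropic* if it has mean zero and identity covariance. The letter $g$ denotes an independent standard Gaussian vector. The constants $c,C>0$ are universal unless stated otherwise, and $\asymp$ denotes equality up to constant factors.

## 2 Background on Gradient Inequalities

Upper bounds on risk in terms of gradients are Poincaré inequalities. For general log-concave distributions, weighted versions come from moment maps (Klartag, 2014; Cordero-Erausquin and Klartag, 2015; Fathi, 2019). Cui et al. (2024) optimize the weight in this one-sided inequality.

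Bobkov and Houdré (1997, 1999) proved reverse inequalities for convex functions on the line. In high dimension, the failure of the reverse inequality is called superconcentration (Chatterjee, 2014; Valettas, 2019).

The closest high-dimensional results concern sets. The largest Gaussian perimeter of a convex set is of order $d^{1/4}$ (Ball, 1993; Nazarov, 2003). Livshyts (2014, 2021) treated rotation-invariant log-concave measures and gave a general lower bound in terms of the variance of $|\xi|$. For isotropic log-concave measures, Brazitikos et al. (2026) bound the perimeter by $Cd^{3/2}$, and the cube gives order $d$. These results fix the weight and the Euclidean norm. We know of no earlier result that determines the best two-sided comparison when both may be chosen.

We use the following facts.

**Lemma 2.1 (Known results).**

(a) *Suppose $\xi$ has density $e^{-U}h$ on an open convex set, where $U$ is $C^2$ with $\nabla^2U\succ0$ and $h$ is log-concave. Then $\operatorname{Var}f(\xi)\le\mathbb E|\nabla f|^2_{(\nabla^2U)^{-1}}$ for bounded locally Lipschitz $f$* (Brascamp and Lieb, 1976; a nonsmooth $h$ is handled by approximation).

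(b) *If $\xi$ is log-concave and $F$ is convex, then $u\mapsto\Pr(F(\xi)\le u)$ is log-concave* (Prékopa, 1973).

(c) *A centered log-concave density $p_0$ satisfies $\sup p_0\le e^dp_0(0)$* (Fradelizi, 1997).

(d) *Every isotropic log-concave density lies between $c_d\mathbf 1_{\{|z|\le c_d\}}$ and $C_de^{-c_d|z|}$, with constants depending only on $d$* (Lovász and Vempala, 2007; Kim and Samworth, 2016). *If log-concave densities converge weakly to a density, then the limit is log-concave and convergence holds almost everywhere* (Cule and Samworth, 2010).

(e) *A density $k$ on $\mathbb R$ with variance $s^2$ satisfies $\sup k\ge1/(\sqrt{12}\,s)$. If $k$ is log-concave with distribution function $G$, then $\sup k\le1/s$ and $k\circ G^{-1}$ is concave on $(0,1)$* (Bobkov, 1996; Bobkov and Chistyakov, 2015).

(f) *If $\xi$ is isotropic and log-concave, then $\||\xi|^2-d\|_q\le Cq^2\sqrt d$.* This combines the thin-shell theorem of Klartag and Lehec (2025) with moment comparison for polynomials (Carbery and Wright, 2001).

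(g) *If $\xi$ is standard Gaussian, then $\sigma_q(F)\le C\sqrt q\,\||\nabla F(\xi)|\|_q$* (Pisier, 1986). *For convex $F$, the variable $F(\xi)$ has the law of $f^*(g_1)$ for a convex nondecreasing $f^*$* (Ehrhard, 1983; see Valettas, 2019, Lemma 2.2).

## 3 A Two-Sided Theory of Scenario-Based Regularization

### 3.1 Formulation of the Design Problem

**Definition 3.1.** A *design* is a random pair $(\zeta,N)$, where $\zeta\in\mathbb R^d$ and $N$ is a seminorm with $\mathbb EN(v)^q<\infty$ for all $v$. Its penalty is
$$R(F)=\|N(\nabla F(\zeta))\|_q.$$
The design has *distortion* at most $D$ if
$$\sigma_q(F)\le R(F)\le D\,\sigma_q(F)\quad\text{for every loss }F.\tag{3}$$
We write $D_q(\mathbb P)$ for the infimum of such $D$ over all designs.

Penalty (2) is the case in which $\zeta$ takes finitely many values and $N$ is fixed. At a kink, $\nabla F$ may be any measurable choice of subgradient. None of our results depends on that choice.

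The quantity $D_q$ is invariant under invertible affine maps. Indeed, a design for $\xi$ becomes the design $(M\zeta+b,\,N(M^\top\cdot))$ for $M\xi+b$.

### 3.2 Equivalence to Mean–Risk Optimization

Let $\mathbb P$ have a centered log-concave density $p_0$, and write $\xi=r\theta$ with $r=|\xi|$. Given $\theta$, the radius has the log-concave density $k_\theta(r)\propto r^{d-1}p_0(r\theta)$. Define
$$\Lambda=1+\sup_{\theta,r}\,r\,k_\theta(r).$$
This number measures the sensitivity of $\mathbb P$ to dilation.

**Theorem 3.1 (Log-concave data).** *For every centered log-concave $\mathbb P$ and every $q\ge2$, some design has distortion at most $Cq^2\sqrt\Lambda$. Moreover, $\Lambda\le2d+1$.*

The proof is given in Section 3.4. The next theorem allows heavy tails and linear aggregation.

**Theorem 3.2 (Elliptical data).** *Let $d\ge2$ and $\xi=r\theta$, with $\theta$ uniform on the sphere and independent of $r$. Suppose that $\log r$ has a log-concave density with standard deviation $s\le2$. If $q\ge1$ and $\mathbb Er^q<\infty$, then some design with $\zeta=\xi$ has distortion at most $Cq/\sqrt s$.*

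The design is explicit and appears with the proof in Appendix B. For Gaussian data, the choice of scenarios alone is enough.

**Theorem 3.3 (Gaussian data).** *Let $\xi$ be standard Gaussian and $q\ge1$. Some design in which $N$ is a fixed multiple of the Euclidean norm has distortion at most $C(1+d/q)^{1/4}$.*

This design mixes slightly contracted draws from $\mathbb P$ with weighted adverse scenarios from the region $|\xi|\ge\sqrt d+\sqrt q$. The proof is in Appendix C.

### 3.3 Limits Shared by All Designs

The following construction is a variant of the random polytopes of Nazarov (2003) and Livshyts (2021). We use the max-stable process of Smith (1990), whose gradient is Gaussian at every point. This allows us to treat all designs at once.

**Theorem 3.4 (Misranking).** *Let $q\ge1$ and suppose $\Delta_q=\||\xi|^2-d\|_q$ is finite. For every design there are a unit vector $e$ and a maximum $F$ of finitely many affine functions such that, with $\ell(\xi)=\langle e,\xi\rangle$,*
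$$R(F)\ge R(\ell),\qquad \sigma_q(F)\le C\sqrt{q\Delta_q/d}.$$

*Proof.* Choose $e$ to minimize $R(\langle e,\cdot\rangle)$ on the unit sphere. If $R(\ell)=0$, take $F=0$. Otherwise put $\tau=q/\Delta_q$. Let $(y_j,u_j)$ be a Poisson process with intensity $\mathcal N(0,\tau I)(dy)\,e^{-u}du$, listed by decreasing $u_j$, and define
$$F_\infty(z)=\sup_j\{\langle y_j,z\rangle+u_j\}.$$
The expected number of pieces that exceed $-L$ somewhere in the ball of radius $L$ is $e^L\mathbb Ee^{L\sqrt\tau|g|}<\infty$. Almost surely, therefore, $F_\infty$ is a finite maximum on every ball.

Fix $z$. By a change of variables, the points
$$\big(y_j,\ u_j+\langle y_j,z\rangle-\tau|z|^2/2\big)$$
form a Poisson process with intensity $\mathcal N(\tau z,\tau I)(dy)\,e^{-u}du$. Hence no two pieces tie at $z$, almost surely. Moreover, $F_\infty(z)-\tau|z|^2/2$ is a standard Gumbel variable, and $\nabla F_\infty(z)\sim\mathcal N(\tau z,\tau I)$.

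The function $N^q$ is even and convex, and $g$ is symmetric. Thus $\mathbb E_gN(\tau z+\sqrt\tau g)^q\ge\mathbb E_gN(\sqrt\tau g)^q$. Averaging over the design and using the choice of $e$ gives
$$\mathbb E\,R(F_\infty)^q\ge a^q,\qquad a=\sqrt\tau\;\mathbb E|g|\;R(\ell).$$
A Gumbel variable has $L^q$ norm at most $Cq$. Since $\sigma_q(F_\infty)\le2\|F_\infty-\tau d/2\|_{L^q(\mathbb P)}$, we also have
$$\mathbb E\,\sigma_q(F_\infty)^q\le b^q,\qquad b=\tau\Delta_q+Cq.$$
Some realization therefore satisfies $R(F_\infty)/a>\sigma_q(F_\infty)/(2b)$. By Fubini's theorem, we may take it to be in $L^q(\mathbb P)$ and to have no ties at almost every $\zeta$.

Let $F_k$ be the maximum of the first $k$ pieces. Dominated convergence gives $\sigma_q(F_k)\to\sigma_q(F_\infty)$, and Fatou's lemma gives $\liminf R(F_k)\ge R(F_\infty)$. So the strict inequality holds for some $F_k$. A positive multiple $F$ of this $F_k$ satisfies $R(F)\ge R(\ell)$ and
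$$\sigma_q(F)\le 2bR(\ell)/a\le Cq/\sqrt{\tau d}=C\sqrt{q\Delta_q/d}.\qquad\square$$

**Corollary 3.1 (Optimal distortion).** *The following estimates hold. In the Gaussian row the constants are universal. In the other rows they depend only on $q$ and, where it appears, $\kappa$.*

| Distribution | Range | $D_q(\mathbb P)$ |
|---|---|---|
| Any log-concave | $q\ge2$ | between $c\,d^{1/4}$ and $C\,d^{1/2}$ |
| Density $\propto e^{-\lVert\xi\rVert^\kappa}$, any norm, $\kappa\ge1$ | $q\ge2$ | $\asymp d^{1/4}$ |
| Gaussian | $q\ge1$ | $\asymp(1+d/q)^{1/4}$ |
| As in Theorem 3.2 | $q\ge1$ | $\asymp s^{-1/2}$ |
| Uniform on an ellipsoid, $d\ge2$ | $q\ge1$ | $\asymp d^{1/2}$ |
| Multivariate Student, $d\ge2$ | $1\le q<\nu$ | $\asymp\min\{d,\nu\}^{1/4}$ |

*Proof.* For a design satisfying (3), Theorem 3.4 gives $\sigma_q(\ell)\le R(\ell)\le R(F)\le D\sigma_q(F)$. Therefore
$$D_q(\mathbb P)\ge c\sqrt{d/(q\Delta_q)}\ \min_{|e|=1}\sigma_q(\langle e,\cdot\rangle).\tag{4}$$

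For isotropic log-concave data, $\langle e,\xi\rangle$ has density at most one by Lemma 2.1(e), so $\sigma_q(\ell)\ge1/4$. Lemma 2.1(f) and Theorem 3.1 give the first row.

In the second row, $\|\xi\|^\kappa$ given $\theta$ is Gamma distributed with shape $j=d/\kappa$. By Stirling's bound, $\Lambda-1=\kappa j^je^{-j}/\Gamma(j)\le\sqrt{\kappa d}$.

For Gaussian data and $q\le d$, we have $\sigma_q(\ell)\asymp\sqrt q$, and Bernstein's inequality gives $\Delta_q\le C\sqrt{qd}$. For $q>d$, use $D_q\ge1$. Theorem 3.3 supplies the upper bound.

In the fourth row, first suppose that $qs$ is below a small constant, and normalize $\mathbb Er^2=d$. Put $r_*=e^{\mathbb E\log r}$. Lemma 2.1(d), applied to $\log r$, gives $\|(r/r_*)^2-1\|_q\le Cqs$. Hence $r_*^2\asymp d$, $\Delta_q\le Cqsd$ and $\sigma_q(\ell)\ge r_*\mathbb E|\theta_1|\ge c$. Now (4) gives $D_q\ge c/(q\sqrt s)$. For larger $qs$, this bound follows from $D_q\ge1$.

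The last two rows are special cases of the fourth. For the unit ball, $-d\log r$ is standard exponential, so $s=1/d$. For Student data, $2\log r$ is a constant plus $\log\chi_d^2-\log\chi_\nu^2$, a difference of independent log-concave variables. Thus $4s^2=\psi_1(d/2)+\psi_1(\nu/2)$, where $\psi_1$ is the trigamma function. It follows that $s\le2$ and $s^2\asymp1/\min\{d,\nu\}$. $\square$

Scenario-dependent norms are necessary in Theorem 3.1.

**Proposition 3.1.** *For the uniform distribution on $[-1,1]^d$, every design with a fixed seminorm $N$ has distortion at least $cd/q$.*

*Proof.* By Fubini's theorem, there is $z$ with $\|z\|_\infty\le1/d$ such that $F=\|\cdot-z\|_\infty$ is differentiable at almost every $\zeta$. Its gradients are signed coordinate vectors, so
$$R(F)\ge\min_iN(e_i)\ge\sigma_q(\xi_1)\ge1/2.$$
On the other hand, $\Pr(1-\|\xi\|_\infty>u)\le e^{-du}$ gives $\sigma_q(F)\le Cq/d$. $\square$

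### 3.4 Construction for Log-Concave Distributions

#### 3.4.1 Preliminary Results

Convexity bounds a gradient by the increase of the loss along a step. We therefore need a random step that ends in distribution $\mathbb P$ and is long enough, in every direction, to support a Poincaré inequality. The next lemma provides one and is the main ingredient of the proof.

**Lemma 3.1 (Balanced coupling).** *Let $\mathbb P$ be centered and log-concave, and let $K$ be the interior of its support. Fix $t\in(0,1]$ and put $\lambda=1/(1+t)$. There are a continuous field $A$ of positive definite matrices on $K$ and a pair $(\xi,\xi')$ with both marginals equal to $\mathbb P$ such that:*

(i) *$\operatorname{Var}f(\xi)\le\frac2t\,\mathbb E|\nabla f(\xi)|^2_{A(\xi)}$ for every bounded locally Lipschitz $f$;*

(ii) *$\mathbb E\big[\langle v,\xi'-\lambda\xi\rangle_+\mid\xi\big]\ge\frac17|v|_{A(\xi)}$ for every $\xi\in K$ and $v\in\mathbb R^d$.*

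The proof is deferred to Appendix A. The contracted scenarios $\lambda\xi$ miss the outermost part of the distribution. We recover it ray by ray, using one-dimensional estimates in the spirit of Bobkov and Houdré (1997).

**Lemma 3.2.** *Let $X$ have a log-concave density $k$, distribution function $G$, median $x_0$ and standard deviation $s$. Put*
$$h=\min\{G,1-G\},\qquad w=h/k,\qquad X_\pm=G^{-1}\big(G(X)\pm h(X)/2\big).$$

(i) *For locally Lipschitz $f$ and $q\ge1$, $\ \|f(X)-f(x_0)\|_q\le q\|w(X)f'(X)\|_q$.*

(ii) *The variables $X_\pm$ have densities at most $2k$, and $|X_\pm-X|\ge w(X)/3$.*

(iii) *We have $w\le\sqrt{12}\,s$ on the interior of the support, and $w\ge s/4$ where $h\ge1/4$.*

*Proof.* For (i), assume $f(x_0)=0$ and, by truncation, that $f$ is bounded. Integrating outward from $x_0$ gives $\mathbb E|f(X)|^q\le q\int|f|^{q-1}|f'|\,h$. Hölder's inequality gives the claim.

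For (ii), the maps $u\mapsto u\pm\frac12\min\{u,1-u\}$ are bijections of $(0,1)$ with slopes at least $1/2$. This gives the density bound. The function $I=k\circ G^{-1}$ is concave and nonnegative, so
$$I(u')\le I(u)\max\Big\{\frac{u'}u,\frac{1-u'}{1-u}\Big\}\le\frac32I(u)\quad\text{when }|u'-u|\le\tfrac12\min\{u,1-u\}.$$
Integrating $(G^{-1})'=1/I$ gives the distance bound.

For (iii), concavity gives $w\le1/(2I(1/2))\le1/\sup k$. Both claims now follow from Lemma 2.1(e). $\square$

We also use the following consequence of convexity. If $f$ is convex, $x_-\le x-\delta$ and $x_+\ge x+\delta$, then for every constant $M$,
$$\delta|f'(x)|\le|f(x_+)-M|+|f(x_-)-M|+|f(x)-M|.\tag{5}$$

#### 3.4.2 Proof of Theorem 3.1

**Step 1: The bound on $\Lambda$.** For $u\in[0,1]$, log-concavity and Lemma 2.1(c) give
$$p_0(ur\theta)\ge p_0(r\theta)^up_0(0)^{1-u}\ge e^{-d(1-u)}p_0(r\theta)\ge u^dp_0(r\theta).$$
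Thus $k_\theta(ur)\ge u^{2d-1}k_\theta(r)$. Integrating over $u$ yields $rk_\theta(r)\le2d$.

**Step 2: The design.** Apply Lemma 3.1 with $t=1/(10\Lambda)$. Let $w_\theta$ be the weight of Lemma 3.2 for the density $k_\theta$, and define
$$B=t^{-1/2}\big\||\nabla F(\lambda\xi)|_{A(\xi)}\big\|_q,\qquad T=\big\|w_\theta(r)\langle\nabla F(\xi),\theta\rangle\big\|_q.$$
The design draws $\xi\sim\mathbb P$ and chooses, with equal probabilities, one of the pairs
$$\big(\lambda\xi,\ 10q\,t^{-1/2}|\cdot|_{A(\xi)}\big),\qquad\big(\xi,\ 10q\,w_\theta(r)|\langle\cdot,\theta\rangle|\big).$$
Then $5q(B+T)\le R(F)\le10q(B+T)$.

Given $\theta$, the density of $\log r$ is bounded by $\Lambda$. It is unimodal because $rk_\theta(r)$ is log-concave. A shift by $\log(1+t)$ therefore changes its law by at most $t\Lambda$ in total variation. Hence
$$d_{\rm TV}\big(\mathrm{Law}(r\mid\theta),\ \mathrm{Law}(\lambda r\mid\theta)\big)\le1/10.\tag{6}$$

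**Step 3: The penalty dominates the risk.** Let $M$ be a median of $F(\lambda\xi)$, and let $f$ be $F(\lambda\,\cdot)-M$ truncated at $\pm L$. Each of $f_+^{q/2}$ and $f_-^{q/2}$ vanishes with probability at least $1/2$, so its second moment is at most twice its variance. Applying Lemma 3.1(i) to both and adding gives
$$\mathbb E|f|^q\le\frac{q^2}t\,\mathbb E\big[|f|^{q-2}|\nabla f|_A^2\big].$$
By Hölder's inequality, and letting $L\to\infty$, we obtain $\|F(\lambda\xi)-M\|_q\le qB$.

Let $a(\theta)$ be the value of $F$ at the conditional median of the ray through $\theta$. Lemma 3.2(i) gives $\|F(\xi)-a(\theta)\|_q\le qT$.

The two laws in (6) have a common part of mass at least $9/10$. Take $L^q$ norms in
$$|a(\theta)-M|\le|F(u\theta)-a(\theta)|+|F(u\theta)-M|,$$
first in $u$ over this common part and then in $\theta$. This gives $\|a(\theta)-M\|_q\le\frac{10}9q(T+B)$. Therefore
$$\sigma_q(F)\le2\|F(\xi)-M\|_q\le5q(B+T)\le R(F).$$

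**Step 4: The reverse inequality.** Write $\bar F=\mathbb EF(\xi)$ and $\sigma=\sigma_q(F)$. If $\sigma=0$, then $F$ is constant on $K$ and $R(F)=0$. Assume $\sigma>0$. Lemma 3.2(ii) and (5), applied on each ray, give $T\le15\sigma$.

For $B$, convexity gives
$$\langle\nabla F(\lambda\xi),\xi'-\lambda\xi\rangle_+\le|F(\xi')-\bar F|+(\bar F-F(\lambda\xi))_+.$$
Condition on $\xi$, apply Lemma 3.1(ii) and take $L^q$ norms. We find
$$\sqrt t\,B\le7\sigma+7\|(\bar F-F(\lambda\xi))_+\|_q.$$

To bound the last term, let $H(u)=\Pr(F(\lambda\xi)\le u)$. Markov's inequality and (6) give $H(\bar F-10\sigma)\le1/5$ and $H(\bar F+10\sigma)\ge4/5$. Since $H$ is log-concave by Lemma 2.1(b),
$$H(\bar F-10\sigma-20\sigma u)\le4^{-u}\qquad(u\ge0).$$
The last term is thus at most $Cq\sigma$. We conclude that $B\le Cq\sqrt\Lambda\,\sigma$ and $R(F)\le Cq^2\sqrt\Lambda\,\sigma$. $\square$

## 4 Consequences for Decisions

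### 4.1 Tail Risk and Wasserstein DRO

Write $\Pi_\alpha(F)=\mathrm{CVaR}_\alpha(F(\xi))-\mathbb EF(\xi)$ for $0<\alpha\le1/2$. Then
$$\tfrac12\sigma_1(F)\le\Pi_\alpha(F)\le\tfrac1{2\alpha}\sigma_1(F).\tag{7}$$
The left inequality holds because $\Pi_\alpha\ge\Pi_{1/2}$, which is the mean absolute deviation from a median. The right one follows from $\Pi_\alpha\le\mathbb E(F-\mathbb EF)_+/\alpha$. Combining (7) with Theorems 3.2 and 3.3 gives a guarantee for linear aggregation.

**Corollary 4.1 (Mean–CVaR equivalence).** *Let $D=Cd^{1/4}$ for Gaussian data, and $D=C\min\{d,\nu\}^{1/4}$ for multivariate Student data with $d\ge2$ and $\nu>1$. In each case there is a design with $q=1$ such that, for every loss and every $\alpha\le1/2$,*
$$\Pi_\alpha(F)\le\frac{R(F)}{2\alpha}\le\frac D\alpha\,\Pi_\alpha(F).$$

Fonseca and Junca (2025) give a one-dimensional example in which one Wasserstein order selects a riskier optimum than another. In high dimension, all orders can select the riskier optimum together.

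**Corollary 4.2.** *Let $\mathbb P$ be log-concave and fix any ground norm on $\mathbb R^d$. There are an affine loss $\ell$ and a convex piecewise affine loss $F$, both of mean zero, such that*
$$\Pi_\alpha(\ell)\ge c\,\alpha\,d^{1/4}\,\Pi_\alpha(F)\qquad\text{for all }\alpha\le1/2.$$
*Nevertheless, WDRO centered at $\mathbb P$ with unrestricted support strictly prefers $\ell$ to $F$, for every order $p\in[1,\infty]$ and every radius $\varepsilon>0$.*

*Proof.* Pass to isotropic coordinates. Apply Theorem 3.4 with $q=1$, $\zeta\sim\mathbb P$ and $N$ the dual norm. Double the resulting $F$ and center it. Lemma 2.1(f), the bound $\sigma_1(\ell)\ge1/4$ and (7) give the comparison of premiums.

The worst-case expectation of $\ell$ is $\varepsilon R(\ell)$. Moving each point a distance $\varepsilon$ in a direction of steepest ascent of $F$ is feasible for every $p$. By convexity, the worst-case expectation of $F$ is at least $\varepsilon R(F)\ge2\varepsilon R(\ell)$. $\square$

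### 4.2 Finite Sample Guarantees

**Corollary 4.3.** *Take $q=2$ and a design of distortion $D$ from Theorem 3.1, 3.2 or 3.3. Suppose the losses $F_x=F(x,\cdot)$ span a space of dimension $k$. Then $R(F_x)$ is reproduced exactly, for all $x$, by at most $k(k+1)/2+1$ weighted scenarios with their seminorms.*

*Let $\hat x$ minimize $\frac1n\sum_iF_x(\hat\xi_i)+\varepsilon R(F_x)$ for independent samples $\hat\xi_i\sim\mathbb P$, with optimal value $\hat J$. Put $\varepsilon_n=\sqrt{k/(n\beta)}$. If $\varepsilon\ge\varepsilon_n$, then with probability at least $1-\beta$,*
$$\mathbb EF_{\hat x}+(\varepsilon-\varepsilon_n)\sigma_2(F_{\hat x})\ \le\ \hat J\ \le\ \inf_x\big\{\mathbb EF_x+(D\varepsilon+\varepsilon_n)\sigma_2(F_x)\big\}.$$

*Proof.* In each design, $\zeta$ has a density and $N^2$ is a quadratic form. On the span of the losses, $R^2$ is therefore the expectation of a random quadratic form in $k$ variables. Carathéodory's theorem gives the first claim.

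Let $Z$ be the supremum, over nonconstant functions in the span, of the squared error of the sample mean divided by the variance. Expanding in an orthonormal basis of the centered functions gives $\mathbb EZ\le k/n$. By Markov's inequality, with probability at least $1-\beta$ every sample mean is within $\varepsilon_n\sigma_2(F_x)$ of its expectation. Now apply (3). $\square$

On such a family, SBR-SAA with scenario-dependent norms is thus bracketed by two mean–risk problems of the form (1).

Our designs are built from $\mathbb P$. We do not address their estimation from data or the cost of solving the regularized problem. For general log-concave distributions, the optimal distortion for $q<2$ remains open. So does its exact order for particular distributions such as the cube.

## Appendix A. Proof of Lemma 3.1

The coupling is an entropic counterpart of the moment map of Cordero-Erausquin and Klartag (2015). Its fixed-point equation and variational treatment resemble those of balanced metrics in Kähler geometry (Donaldson, 2009; Berman et al., 2013). The step from $\xi$ to $\xi'$ is a Gibbs step of the log-Laplace type studied by Gopi et al. (2023).

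**Step 1: A variational problem.** For a log-concave probability density $\mu$ on $\mathbb R^d$, define
$$\psi_\mu(z)=\log\int e^{\langle y,z\rangle}\mu(y)^{1+1/t}\,dy,\qquad\Psi(\mu)=\int\psi_\mu\,d\mathbb P.$$
The function $\psi_\mu$ is convex and has an affine minorant, so $\Psi(\mu)\in(-\infty,\infty]$. The value is finite for Gaussian $\mu$. Translating $\mu$ adds a linear function to $\psi_\mu$ and leaves $\Psi$ unchanged, since $\mathbb P$ is centered.

We show that $\Psi$ attains its minimum. In this step, constants may depend on $d$, $t$ and $\mathbb P$. Let $\mu$ be centered with covariance $S$. The substitution $y=S^{1/2}y'$ and Lemma 2.1(d) give
$$\psi_\mu(z)\ge c|S^{1/2}z|-\frac1{2t}\log\det S-C.$$
Integrating, we obtain
$$\Psi(\mu)\ge c\|S\|_{\rm op}^{1/2}-\frac1{2t}\log\det S-C.$$
Thus $\Psi$ is bounded below. Along a centered minimizing sequence $\mu_j$, the eigenvalues of the covariances stay in a compact subset of $(0,\infty)$.

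By Lemma 2.1(d), the $\mu_j$ have a common exponential envelope, and a subsequence converges almost everywhere to a log-concave probability density $\mu$. The functions $\psi_{\mu_j}$ are uniformly bounded below. Fatou's lemma, first in $y$ and then in $z$, shows that $\mu$ is a minimizer.

**Step 2: The fixed-point equation.** Write $\psi=\psi_\mu$. It is convex and $\mathbb P$-integrable, hence finite on $K$. Define
$$\varphi(y)=\log\int e^{\langle y,z\rangle-\psi(z)}\,\mathbb P(dz),\qquad Z=\int e^{-t\varphi}\,dy.$$
Since $0\in K$, the convex function $\varphi$ grows at least linearly, so $Z<\infty$.

Tonelli's theorem gives $\int\mu^{1+1/t}e^\varphi\,dy=1$, with the convention $0\cdot\infty=0$. In particular, $\mu=0$ almost everywhere on $\{\varphi=\infty\}$. By Hölder's inequality,
$$1=\int\mu\le\Big(\int\mu^{1+1/t}e^\varphi\Big)^{t/(1+t)}Z^{1/(1+t)},\tag{8}$$
so $Z\ge1$. The probability density $\tilde\mu=e^{-t\varphi}/Z$ is log-concave. Minimality and Jensen's inequality give
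$$0\le\Psi(\tilde\mu)-\Psi(\mu)\le\log\int e^{\psi_{\tilde\mu}-\psi}\,d\mathbb P=\log\int\tilde\mu^{1+1/t}e^\varphi\,dy=-\frac1t\log Z.$$
Hence $Z=1$ and equality holds in (8). This forces $\mu=e^{-t\varphi}$ almost everywhere.

**Step 3: The coupling.** By Step 2,
$$e^{\langle y,z\rangle-\psi(z)-(1+t)\varphi(y)}\,\mathbb P(dz)\,dy$$
is the law of a pair $(\xi,Y)$ with marginals $\mathbb P$ and $e^{-t\varphi}dy$. Given $Y$, draw $\xi'$ independently from the conditional law of $\xi$. Then $\xi'\sim\mathbb P$.

The set $\{\varphi<\infty\}$ is open, because an integrable log-concave function decays exponentially. Also, $\varphi$ is lower semicontinuous by Fatou's lemma. Hence $e^{-\varphi}$ is continuous on all of $\mathbb R^d$. Differentiating the two Laplace transforms gives
$$\nabla\varphi(Y)=\mathbb E[\xi\mid Y],\qquad\nabla^2\varphi(Y)=\operatorname{Cov}(\xi\mid Y),\qquad\nabla^2\psi(\xi)=\operatorname{Cov}(Y\mid\xi).$$
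Both covariance matrices are positive definite. Set $A=(\nabla^2\psi)^{-1}$ on $K$.

**Step 4: Proof of (i).** Let $\bar f(y)=\mathbb E[f(\xi)\mid Y=y]$, so that $\nabla\bar f(Y)=\operatorname{Cov}(f(\xi),\xi\mid Y)$. The quantity $|\nabla\bar f|^2_{(\nabla^2\varphi)^{-1}}$ is the conditional variance of the best linear predictor of $f(\xi)$. It is therefore at most $\operatorname{Var}(f(\xi)\mid Y)$. Lemma 2.1(a) with $U=t\varphi$ gives
$$\operatorname{Var}\bar f(Y)\le t^{-1}\,\mathbb E\operatorname{Var}(f(\xi)\mid Y).$$
Given $Y$, the density of $\xi$ is $e^{-\psi}$ times a log-concave function. The law of total variance and Lemma 2.1(a) with $U=\psi$ now give
$$\operatorname{Var}f(\xi)\le(1+t^{-1})\,\mathbb E\operatorname{Var}(f(\xi)\mid Y)\le\frac2t\,\mathbb E|\nabla f(\xi)|_{A(\xi)}^2.$$

**Step 5: Proof of (ii).** Fix $\xi\in K$ and $v\ne0$, and let $k$ be the conditional density of $Y$. Where $k>0$,
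$$\partial_vk(y)=-(1+t)\,\langle v,\nabla\varphi(y)-\lambda\xi\rangle\,k(y).$$
By Jensen's inequality conditional on $Y$,
$$\mathbb E[\langle v,\xi'-\lambda\xi\rangle_+\mid\xi]\ge\mathbb E[\langle v,\nabla\varphi(Y)-\lambda\xi\rangle_+\mid\xi]=\lambda\int(\partial_vk)_-\,dy.$$
On every line parallel to $v$, the function $k$ is continuous, unimodal and vanishes at infinity. Its total decrease along the line therefore equals its maximum there.

Put $a=A(\xi)v/|v|^2_{A(\xi)}$, so that $\langle a,v\rangle=1$. Use coordinates $y=z+uv$ with $z\perp a$, and let $J$ be their constant Jacobian. Then
$$\int(\partial_vk)_-\,dy=J\int\max_uk(z+uv)\,dz\ge\sup_u\,J\int k(z+uv)\,dz.$$
The right side is the supremum of the conditional density of $\langle a,Y\rangle$. This variable has conditional variance $|v|_{A(\xi)}^{-2}$. By Lemma 2.1(e), the supremum is at least $|v|_{A(\xi)}/\sqrt{12}$. Since $\lambda\ge1/2$ and $2\sqrt{12}<7$, the claim follows. $\square$

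## Appendix B. Proof of Theorem 3.2

**Step 1: The design.** Apply Lemma 3.2 to $X=\log r$, and write $w=w(X)$. Let $E$ be the event that $r$ lies between its quartiles. Let $v_\perp$ denote the component of $v$ orthogonal to $\theta$. Given $\xi$, let $\eta$ be a uniform unit vector orthogonal to $\theta$. Conditionally on $\xi$,
$$\|\langle v,\eta\rangle\|_q=\gamma|v_\perp|,\qquad\|\langle v,\eta\rangle_+\|_q\ge\tfrac12\gamma|v_\perp|,\qquad\gamma\asymp\sqrt{q/(d+q)}.\tag{9}$$
The estimate of $\gamma$ follows by writing a Gaussian vector as its length times an independent direction. Take $\zeta=\xi$ and
$$N(v)=13\Big(q^2w^2\langle v,\xi\rangle^2+\gamma^2r^2\,\mathbf 1_E\,|v_\perp|^2\Big)^{1/2}.$$
Put $T=\|w\langle\nabla F(\xi),\xi\rangle\|_q$ and $B=\|\gamma r\mathbf 1_E|\nabla F(\xi)_\perp|\|_q$. Then $13\max\{qT,B\}\le R(F)\le13(qT+B)$.

**Step 2: The penalty dominates the risk.** Let $a(\theta)=F(r_0\theta)$, where $r_0$ is the median of $r$. Lemma 3.2(i) gives $\|F(\xi)-a(\theta)\|_q\le qT$.

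We compare directions by the rotation argument of Pisier (1986). Join $\theta$ to an independent copy $\theta'$ by a geodesic, whose length is at most $\pi$. At each fixed fraction of its length, the position and the unit tangent have the law of $(\theta,\eta)$, by rotation invariance. Integrating along the geodesic and using (9) gives
$$\|(F(r\theta)-F(r\theta'))\mathbf 1_E\|_q\le\pi B.$$
The event $E$ has probability $1/2$ and is independent of the directions. Hence $\|a(\theta)-a(\theta')\|_q\le2(2qT+\pi B)$. Comparing $F(\xi)$ with an independent copy, we obtain
$$\sigma_q(F)\le2qT+\|a(\theta)-a(\theta')\|_q\le6qT+2\pi B\le R(F).$$

**Step 3: The reverse inequality.** Put $r_\pm=e^{X_\pm}$. Since $w\le\sqrt{12}\,s<7$, Lemma 3.2(ii) gives
$$|r_\pm-r|\ge r(1-e^{-w/3})\ge rw/10.$$
By (5), $T\le50\,\sigma_q(F)$.

Next let $b=(r_+^2-r^2)^{1/2}$. On $E$ we have $b\ge r\sqrt{2w/3}\ge r\sqrt{s/6}$. The point $\xi+b\eta$ has length $r_+$ and an independent uniform direction, so its law is at most $2\mathbb P$. By convexity,
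$$b\langle\nabla F(\xi),\eta\rangle_+\le|F(\xi+b\eta)-\mathbb EF|+|F(\xi)-\mathbb EF|.\tag{10}$$
Taking $L^q$ norms and using (9) gives $B\le6\sqrt{6/s}\;\sigma_q(F)$. Since $s\le2$, we conclude that $R(F)\le Cq\,\sigma_q(F)/\sqrt s$. $\square$

## Appendix C. Proof of Theorem 3.3

**Step 1: The design.** Put
$$D=(1+d/q)^{1/4},\qquad h=D^{-2},\qquad\lambda=(1+h)^{-1/2},\qquad u=|\xi|-\sqrt d.$$
Note that $h\le\min\{1,\sqrt{q/d}\}$. Define
$$B=\sqrt q\,\big\||\nabla F(\lambda\xi)|\big\|_q,\qquad T=\Big\|\frac qu\,|\nabla F(\xi)|\,\mathbf 1_{\{u\ge\sqrt q\}}\Big\|_q.$$
The sum $B^q+T^q$ is the integral of $|\nabla F|^q$ against a finite measure. Normalizing this measure gives a design whose norm is a fixed multiple of $|\cdot|$. It therefore suffices to prove
$$c\,\sigma_q(F)\le B+T\le CD\,\sigma_q(F).$$
Let $p_0$ and $p_\lambda$ be the densities of $\xi$ and $\lambda\xi$. The density $k$ of $r=|\xi|$ satisfies $-k'/k=r-(d-1)/r$, which lies in $[u,3u]$ when $u\ge1$.

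**Step 2: The penalty dominates the risk.** Let $M=\mathbb EF(\lambda\xi)$. Lemma 2.1(g) gives $\|F(\lambda\xi)-M\|_q\le CB$. On $\{u\le2\sqrt q\}$,
$$p_0/p_\lambda\le\exp\big(h(|\xi|^2-d)/2+dh^2/4\big)\le e^{5q}.$$
Hence $\|(F(\xi)-M)\mathbf 1_{\{u\le2\sqrt q\}}\|_q\le CB$.

Let $f\ge0$ be bounded, locally Lipschitz and zero on $\{u\le\sqrt q\}$. On each ray, integration by parts gives
$$\int f^qk\,dr\le-\int\frac{f^q}u\,k'\,dr\le\int\frac qu\,f^{q-1}|\partial_rf|\,k\,dr.$$
By Hölder's inequality, $\|f\|_q\le\|(q/u)\,\partial_rf\|_q$. Apply this to $f=\chi(u)\min\{|F-M|,L\}$, where $\chi$ rises linearly from $0$ at $\sqrt q$ to $1$ at $2\sqrt q$ and is constant elsewhere. Since $q\chi'/u\le1$, letting $L\to\infty$ gives $\|\chi(u)(F-M)\|_q\le T+CB$. Therefore $\sigma_q(F)\le C(B+T)$.

**Step 3: The bound on $B$.** Put $\delta^2=1-\lambda^2$, so that $h/2\le\delta^2\le\min\{h,1/2\}$. Let $f^*$ be as in Lemma 2.1(g), and now set $M=f^*(0)$. This is a median of $F(\xi)$, so $\|F(\xi)-M\|_q\le2\sigma_q(F)$. By convexity,
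$$\delta\langle\nabla F(\lambda\xi),g\rangle_+\le|F(\lambda\xi+\delta g)-M|+(M-F(\lambda\xi))_+.$$
Since $\lambda\xi+\delta g\sim\mathbb P$, taking $L^q$ norms gives
$$c\,\delta B\le2\sigma_q(F)+\|(M-F(\lambda\xi))_+\|_q.$$
We have $\int p_\lambda^2/p_0=(1-\delta^4)^{-d/2}\le e^q$. By the Cauchy–Schwarz inequality, the last norm is at most $C\|(M-F(\xi))_+\|_{2q}$.

We bound this lower tail as in Paouris and Valettas (2018) and Valettas (2019). If $a\ge0$ is a subgradient of $f^*$ at zero, then $f^*(z)-M\ge az$ for all $z$. Thus
$$\|(M-F(\xi))_+\|_{2q}\le a\|(g_1)_+\|_{2q}\le Ca\|(g_1)_+\|_q\le C\|(F(\xi)-M)_+\|_q.$$
It follows that $B\le C\sigma_q(F)/\delta\le CD\,\sigma_q(F)$.

**Step 4: The bound on $T$.** On $\{u\ge\sqrt q\}$, put $r_\pm=r\pm q/(4u)$. Both maps $r\mapsto r_\pm$ have derivative at least $3/4$. Also $k(r)\le k(r_-)$, because $r_-\ge\sqrt d$, and $k(r)\le e^qk(r_+)$ by Step 1. On this event, the densities of $r_\pm$ are therefore at most $\frac43e^qk$. By (5), the radial component of the gradient contributes at most $C\sigma_q(F)$ to $T$.

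For $d\ge2$, we bound the tangential component by (9) and (10), with
$$b=(r_+^2-r^2)^{1/2}\ge\sqrt{rq/(2u)}.$$
Since $\gamma\asymp h$, this gives $\|bh\,|\nabla F(\xi)_\perp|\,\mathbf 1_{\{u\ge\sqrt q\}}\|_q\le C\sigma_q(F)$. Finally, $u\ge\sqrt q$ and $r\ge\sqrt{d+q}$ imply
$$\frac{q/u}{bh}\le\sqrt{\frac{2(d+q)}{ru}}\le\sqrt2\,D.$$
Hence $T\le CD\,\sigma_q(F)$. $\square$
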